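# What Polynomially Many Conditional Independence Tests Reveal about a Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a causal graph on $n$ variables can require exponentially many conditional independence (CI) tests. Shiragur, Zhang and Uhler asked what can be learned with polynomially many, and exhibited one coarse representation that can. We find a representation that contains everything that can be learned. Given a budget $t$, our algorithm performs $t\cdot\mathrm{poly}(n)$ tests and outputs a single DAG, which we call an *envelope* of the true graph. Independences, ancestral relations and identification formulas that hold throughout its equivalence class are always correct. Moreover, with high probability, the envelope correctly answers every test made by any other algorithm with budget $t$. The probability is over any prior that is invariant under a natural shuffling operation, such as any prior determined by the multiset of in-degrees. Some averaging of this kind is unavoidable.

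We also characterize the hidden part of the graph by a cut condition on moral graphs. The characterization rests on a new bound for the probability that a random set d-separates two vertices, and it makes our algorithm deterministic at polynomial cost. We assume neither sparsity nor identifiability, and we allow any given family of hard interventions.

## 1 Introduction

Directed acyclic graphs (DAGs) are the standard language for causal structure, and constraint-based algorithms learn them by testing conditional independences (Spirtes et al., 2000). When tests are unlimited, it is known exactly what they reveal: the Markov equivalence class (Verma & Pearl, 1990). However, even verifying this class can take exponentially many tests (Zhang et al., 2024).

Shiragur et al. (2024) therefore asked what can be inferred from fewer tests. They showed that $O(n^5)$ tests produce a *causally consistent partition graph* (CCPG), which equals the true DAG whenever that DAG is identifiable. In other cases a CCPG can omit information that is easy to obtain. For a directed path, for example, the partition with a single component is a valid CCPG. This leads to the question we study:

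> *Is there one efficiently learnable representation that contains everything any algorithm could learn from a given number of CI tests?*

We show that there is, under the Markov, faithfulness and causal sufficiency assumptions. The only obstruction is an *opaque block*: a set of vertices whose missing edges are almost never detected when the set is examined in random order. Filling in the missing edges of such blocks gives an *envelope* of the true DAG. We prove three results.

1. **Envelopes can be learned** for every DAG, and they support sound causal conclusions.
2. **Nothing more can be learned.** A random shuffle of the opaque blocks is indistinguishable from the envelope. Under every shuffle-invariant prior, our output can stand in for the data in any algorithm with a somewhat smaller budget, even one that knows the prior and has unlimited computing power.
3. **Opacity is graphical.** Up to a polynomial, it equals the cost of the cheapest way to disconnect a moral graph by omitting some vertices and conditioning on others.

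The envelope thus plays the role, for a limited number of tests, that the Markov equivalence class plays for an unlimited number.

### 1.1 Related Works

The closest works are Shiragur et al. (2024) and Franquesa Monés et al. (2026). The latter recover the equivalence class with $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. They also prove a $2^{\Omega(s)}$ lower bound, using the idea of Zhang et al. (2024) of hiding one missing edge in a clique. Mokhtarian et al. (2021) use $2^d\,\mathrm{poly}(n)$ tests for in-degree $d$. Up to polynomial factors, both upper bounds follow from ours. We take prefix vertex sets from Shiragur et al. and chordal layers from Franquesa Monés et al. Opaque blocks generalize the hidden edge of Zhang et al.

Wienöbst & Liśkiewicz (2020) and Kocaoglu (2023) characterize what can be learned when the *size* of the conditioning sets is bounded. There the available tests are fixed in advance, whereas we must account for every adaptive choice. Chen et al. (2021) and Madaleno et al. (2026) learn other partial descriptions of a DAG. To our knowledge, no earlier representation was shown to exhaust a budget on the *number* of tests.

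Feigenbaum et al. (2023) show that random sets rarely d-separate in random DAGs. We need such a bound for a fixed, arbitrary DAG. Our proof borrows the plan of first dominating and then merging components from work on vertex connectivity under sampling (Censor-Hillel et al., 2017). See also Ghaffari et al. (2017) for the sampling of groups of edges.

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 give the algorithm, and Section 6 supplies the step that uses interventions. Section 7 proves optimality, and Section 8 discusses limitations. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Graph Definitions

Let $G$ be a DAG on a set $V$ of $n\ge2$ vertices. We write $\mathrm{Pa}(\cdot)$, $\mathrm{Anc}(\cdot)$ and $\mathrm{Des}(\cdot)$ for parents, ancestors and descendants. Square brackets include the argument itself, and $\mathrm{Pa}[v]$ is the *family* of $v$.

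A set $S$ is a *prefix vertex set* if $\mathrm{Anc}[S]=S$. Its *moral graph* $M(S)$ is the undirected graph on $S$ that joins two vertices when both lie in the family of some vertex of $S$. A vertex of an undirected graph is *simplicial* if its neighbors form a clique.

### 2.2 D-Separation and Conditional Independence

We write $x\perp y\mid C$ if $C\setminus\{x,y\}$ d-separates $x$ and $y$. Two sets are d-separated if all pairs between them are. We use the following criterion throughout.

**Proposition 2.1** (Lauritzen et al., 1990). *We have $x\perp y\mid C$ if and only if every path from $x$ to $y$ in $M(\mathrm{Anc}[C\cup\{x,y\}])$ has an interior vertex in $C$.*

In particular, adding edges never creates a d-separation. The criterion also gives the *local Markov property*: $x\perp y\mid C$ if $x\notin\mathrm{Pa}[y]$, $\mathrm{Pa}(y)\subseteq C$, and $C\cup\{x\}$ avoids $\mathrm{Des}(y)$. Two DAGs have the same d-separations exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990).

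### 2.3 Interventions

A hard intervention on $I\subseteq V$ removes all edges into $I$, giving the DAG $G^I$. It *cuts* a set $B$ if $\varnothing\ne I\cap B\neq B$.

**Setup.** A family $\mathcal I$ of interventions with $\varnothing\in\mathcal I$ is given. The observational case is $\mathcal I=\{\varnothing\}$. A *CI test* specifies disjoint sets $X,Y,C$ and some $I\in\mathcal I$, and reports whether $C$ d-separates $X$ and $Y$ in $G^I$.

Two DAGs are *equivalent* if they agree on every test. This is interventional Markov equivalence (Hauser & Bühlmann, 2012). The class of $H$ is denoted $[H]$. An edge is *undirected* in the essential graph if its orientation varies over the class.

### 2.4 Blocks

**Definition 2.2** (Block). For nonempty $B\subseteq V$, let $Q_B=\mathrm{Pa}(B)\setminus B$. We call $B$ a *block* if

1. $G[B]$ has a unique source $r_B$, and $\mathrm{Pa}(r_B)=Q_B$;
2. some $v\in B$ has $\mathrm{Pa}[v]=Q_B\cup B$;
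3. no $I\in\mathcal I$ cuts $B$.

Every singleton is a block. We use two operations, each of which changes only edges whose head is in $B$.

- To *fill* $B$, choose an ordering of $B$, and let the parents of each $v\in B$ be $Q_B$ and the predecessors of $v$.
- To *shuffle* $B$, choose a permutation $\sigma$ of $V$ that fixes every vertex outside $B$, and replace each edge $u\to v$ with $v\in B$ by $\sigma(u)\to\sigma(v)$.

For $T\subseteq B$, let $M_B(T)$ be the graph on $Q_B\cup B$ that joins two vertices when both lie in the family of some vertex of $B\cap\mathrm{Anc}[T]$. The following facts are proved in Appendix A.

**Lemma 2.3.** *Let $B$ be a block.*

- **(a)** *A directed path that leaves $B$ never afterwards visits $Q_B\cup B$.*
- **(b)** *$G$ has at most $n^2$ blocks.*
- **(c)** *Filling or shuffling $B$ gives a DAG in which $B$, and every block disjoint from $B$, is still a block. All fillings of $B$ are equivalent.*
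- **(d)** *Let $T\subseteq B$, and let $y\in T$ and $x\in Q_B\cup T$ be distinct. Then $x\not\perp y\mid Q_B\cup T$ if and only if $M_B(T)$ has a path from $x$ to $y$ with interior in $B\setminus T$. This condition depends only on the edges with head in $B$.*

## 3 Main Results

**Definition 3.1** (Visibility). Given disjoint sets $B$ and $Q$, a set $T\subseteq B$ is *revealing* if $x\perp y\mid Q\cup T$ for some distinct $y\in T$ and $x\in Q\cup T$. For a block we always take $Q=Q_B$.

An ordering *exposes* a block $B$ if its restriction to $B$ has a revealing initial segment. The *visibility* $\varepsilon(B)$ is the probability that a uniformly random ordering exposes $B$. The block is *$q$-opaque* if $\varepsilon(B)\le 1/q$.

**Definition 3.2** (Envelope). A *block partition* of $G$ is a partition of $V$ into blocks $B_1,\dots,B_k$ such that each $B_1\cup\dots\cup B_i$ is a prefix vertex set. An *envelope* of $G$ is a DAG equivalent to the result of filling all blocks of a block partition. It is a *$q$-envelope* if these blocks can be chosen $q$-opaque.

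The singleton partition shows that $G$ is a $q$-envelope of itself for every $q$.

**Example.** Take $\mathcal I=\{\varnothing\}$. Place an arbitrary DAG after $k\geq1$ *top* vertices and before $k$ *bottom* vertices, and make each top or bottom vertex adjacent to all other vertices. Then $V$ is a block. A revealing set must contain every top vertex and no bottom vertex, so $\varepsilon(V)\le 1/\binom{2k}{k}$.

The next lemma, proved in Appendix A, lists what can be read from an envelope.

**Lemma 3.3** (Properties of Envelopes). *Let $H$ be an envelope of $G$.*

- **(a)** *$G$ is a subgraph of a member of $[H]$. Hence every d-separation, non-adjacency, non-ancestral relation, adjustment set and identification formula that is valid throughout $[H]$ is valid in $G$.*
- **(b)** *If $u$ is an ancestor of $v$ throughout $[H]$, then $u$ is an ancestor of $v$ in $G$.*
- **(c)** *Let $d$ be the maximum in-degree of $G$, and let $s$ be the size of the largest undirected clique of its essential graph. If $q>\min\{n^s,2^{d+1}\}$, then every $q$-envelope is equivalent to $G$.*

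**Theorem 3.4** (Learning Envelopes). *Let $q\ge1$ and $0<\delta<1$. There is an algorithm that performs $O(n^6q\log(n/\delta))$ CI tests and outputs an envelope of $G$, which is a $q$-envelope with probability at least $1-\delta$. There is also a deterministic algorithm that outputs a $q$-envelope after $(nq)^{O(1)}$ tests. Both run in time polynomial in these bounds and in $|\mathcal I|$.*

The information that an envelope discards is hidden from every algorithm.

**Theorem 3.5** (Opaque Blocks Are Hidden). *Let $H$ be a filling of a block partition of $G$, and let $\varepsilon$ be the largest visibility of its blocks. Obtain $G'$ by shuffling the blocks independently and uniformly. An algorithm that performs at most $t$ tests receives the same answers from $G'$ as from $H$ with probability at least $1-nt\varepsilon$, even if it knows $G$ and the partition.*

*Conversely, if $\varepsilon>0$, then such an algorithm can distinguish $G'$ from $H$ with advantage at least $1/2$ using $O(n^3/\varepsilon)$ tests.*

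A distribution $\mu$ on DAGs is *shuffle-invariant* if shuffling a block never changes the probability of a DAG. This holds whenever $\mu(G)$ depends only on the number of edges, or only on the multiset of in-degrees. It also holds for the uniform distribution on the DAGs reachable by shuffles from any one given DAG. The following is our main theorem.

**Theorem 3.6** (Universality). *Let $t\ge1$ and $0<\delta<1$. There is an algorithm that performs $O(n^8(t/\delta)\log(n/\delta))$ CI tests and outputs an envelope $H$ with the following property. For every shuffle-invariant $\mu$ and every algorithm $\mathcal A$ that performs at most $t$ tests,*
$$\Pr_{G\sim\mu}\big[\,H\text{ and }G\text{ agree on every test that }\mathcal A\text{ performs on }G\,\big]\ge1-\delta .$$
*The probability includes the coins of both algorithms. Our algorithm does not depend on $\mu$ or $\mathcal A$, whereas $\mathcal A$ may know $\mu$ and the transcript of our algorithm. A deterministic algorithm achieves the same guarantee with $(nt/\delta)^{O(1)}$ tests.*

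So whatever $\mathcal A$ computes can be obtained by running it against $H$, with no further access to data. Call an algorithm *sound* if its assertions are always true of the DAG that answers its tests.

**Corollary 3.7** (Completeness). *In the setting of Theorem 3.6, let $\mathcal A$ be sound. With probability at least $1-\delta$, everything that $\mathcal A$ asserts holds throughout $[H]$.*

Indeed, on the event in the theorem, $\mathcal A$ runs identically on $G$ and on all members of $[H]$. For the assertions in Lemma 3.3(a) and (b), reading from $[H]$ is therefore both sound and complete relative to budget $t$.

**The need for shuffles.** Some averaging is necessary, because a competitor can have the separating sets of one DAG written into its code. Averaging over the names of the variables is not enough either.

To see this, let the middle of the example be two non-adjacent vertices, and give the $i$-th vertex of the block $i$ new children. An algorithm tailored to the isomorphism type of any one shuffle of the block can recognize the block's vertices from the moral graph. It then separates the non-adjacent pair with one more test. By Theorem 3.5, no single algorithm with polynomially many tests does this for all shuffles.

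### 3.1 A Graphical Criterion for Opacity

**Definition 3.8** (Cut). A *cut* of a block $B$ is a pair of sets $C,O\subseteq B$ with the following property. For some distinct $y\in B$ and $x\in Q_B\cup B$, both outside $C\cup O$, every path from $x$ to $y$ in $M_B(B\setminus O)$ has an interior vertex in $Q_B\cup C$.

The *cost* of the cut is $\binom{|C|+|O|}{|C|}$. Let $w(B)$ be the least cost of a cut, or $\infty$ if there is none.

In words, omitting $O$ before moralizing and then conditioning on $C$ disconnects the block.

**Theorem 3.9** (Graphical Criterion). *Every block satisfies*
$$\frac1{n^2\,w(B)}\ \le\ \varepsilon(B)\ \le\ \frac{2n^5}{w(B)^{1/900}} .$$

By Theorem 3.5, *polynomially many tests can distinguish a shuffled block from a filled one if and only if the block has a cut of polynomial cost.* The hard direction is the upper bound, since exponentially many expensive cuts might together make a block visible. Appendix B shows that they cannot.

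The criterion is useful even for exact recovery. In the example, let $k=\Theta(\log n)$, and let the middle DAG have in-degree $O(\log n)$. Every unfilled block then has a cut of polynomial cost (Appendix A.2), so Theorem 3.4 recovers $[G]$ with polynomially many tests. Both $n^s$ and $2^d$ are superpolynomial here.

## 4 Prefix Vertex Sets

Our algorithm maintains a chain of prefix vertex sets from $\varnothing$ to $V$. Two consecutive sets $S\subsetneq S'$ define a *layer* $R=S'\setminus S$. To *split* the layer is to find a prefix vertex set strictly between $S$ and $S'$. We show that a layer which resists a short list of attempts to split it consists of blocks.

### 4.1 Algorithm for Splitting a Layer

**Definition 4.1** (Layer Graph). The *layer graph* $L$ is $M(S')$ with $S$ made into a clique. A *witness* is a statement $x\perp y\mid U$ that holds in $G$, where $x,y\in U\subseteq S'$, $y\in R$, and $xy$ is an edge of $L$.

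The graph $L$ is easy to learn, since $y\in R$ is adjacent to $x$ exactly when $x\not\perp y\mid S'$.

**Lemma 4.2.** *Given a witness, $O(n^2)$ tests split the layer.*

*Proof.* Add vertices of $S'$ to $U$ one at a time, as long as some addition preserves $x\perp y\mid U$. By Proposition 2.1, adding an ancestor of $U$ always preserves it. So the final $U$ is a prefix vertex set, and so is $S\cup U$, which contains $y\notin S$.

Since $xy$ is an edge of $M(S')$, both ends lie in the family of some $c\in S'$. We have $c\notin S$ because $c\in\mathrm{Des}[y]$, and $c\notin U$ because $x\perp y\mid U$. Hence $S\cup U\neq S'$. ∎

We look for witnesses in two kinds of sets.

**Hulls.** Let $u,u'$ be non-adjacent in $L$. Repeatedly delete from $L$ a simplicial vertex of $R\setminus\{u,u'\}$, until there is none. The remaining vertex set is the *hull* of $u,u'$.

**Candidates.** Let $K$ be a maximal clique of $L$ that meets $R$. Let $Q$ be either $K\cap S$, or $K\cap K'$ for another such clique $K'$. If $B=K\setminus Q$ is contained in $R$, then $(B,Q)$ is a *candidate*. Since $K$ is a clique, a revealing set for a candidate gives a witness.

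An ordering of $R$ is *perfect* if, with $S$ placed first, the earlier neighbors in $L$ of each $v\in R$ form a clique. If a perfect ordering exists, one can be found by repeatedly deleting simplicial vertices of $R$. Each maximal clique that meets $R$ then consists of a vertex and its earlier neighbors. So there are at most $|R|^2$ candidates, and they are easily listed.

> **Algorithm 1: Splitting a Layer**
>
> **Input:** A layer $R=S'\setminus S$ and a nonempty list $\Pi$ of orderings of $V$.
>
> 1. If some $I\in\mathcal I$ cuts $R$, split by Lemma 6.1 and return.
> 2. Compute $L$.
> 3. For each hull $U$, look for a witness $x\perp y\mid U$. If one is found, split and return.
> 4. For each candidate $(B,Q)$, test whether any of the following sets is revealing: the subsets of $B$ of size at most two, and the initial segments of the orderings in $\Pi$ restricted to $B$. If one is, split and return.
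> 5. Return *stable*.

The algorithm performs $O(n^3|R|^2|\Pi|)$ tests.

### 4.2 Correctness and Guarantees

The next lemma shows in particular that a perfect ordering exists whenever step 4 is reached.

**Lemma 4.3.** *If step 3 finds no witness, then every topological ordering of $G[R]$ is perfect.*

*Proof.* Suppose that $v\in R$ has non-adjacent earlier neighbors $u,u'$, and let $U$ be their hull. The vertex $v$ is never simplicial, so $v\in U$. The last vertex $y$ of $U$ therefore lies in $R\setminus\{u,u'\}$. We show that $y$ is simplicial in $L[U]$, which contradicts the definition of the hull.

For each component $A$ of $L-U$, the set $N(A)$ of its neighbors in $U$ is a clique. Otherwise some induced path would join two non-adjacent vertices of $U$ through $A$. The first of its vertices to be deleted would not have been simplicial.

Let $x\in U$ be a neighbor of $y$ in $L$. As no witness was found, $M(\mathrm{Anc}[U])$ has a path from $y$ to $x$ with interior outside $U$. This is also a path of $L$. Since $y$ has no child in $\mathrm{Anc}[U]$, the second vertex of the path is a parent of $y$. Note that $\mathrm{Pa}(y)$ is a clique of $L$.

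- If $\mathrm{Pa}(y)\subseteq U$, then $x\in\mathrm{Pa}(y)$.
- Otherwise, the parents of $y$ outside $U$ lie in a single component $A$, and those inside $U$ lie in $N(A)$. Then $x\in N(A)$.

In either case, all neighbors of $y$ in $U$ lie in one clique. ∎

### 4.3 Relation to Blocks

Suppose that every layer is stable. Choose a perfect ordering of each layer, and define a DAG $H$ by
$$\mathrm{Pa}_H(v)=\{\text{earlier neighbors of }v\text{ in the graph of its layer}\}.\tag{1}$$

**Theorem 4.4.** *The DAG $H$ is equivalent to a filling $H^*\supseteq G$ of a block partition of $G$. For each block $B$ of this partition, $(B,Q_B)$ is a candidate, and no ordering in $\Pi$ exposes $B$.*

*Proof.* Fix a topological ordering of $G$ that lists the layers in turn. By Lemma 4.3 it is perfect on each layer. Let $H^*$ be the DAG that it defines through (1). Then $G\subseteq H^*$.

**Equivalence.** Let $I\in\mathcal I$. No layer is cut by $I$. In both $H^I$ and $(H^*)^I$, a layer inside $I$ contains no head of an edge. For any other layer $R$, the edges with head in $R$ are exactly the edges of $L$ that meet $R$. So the skeletons agree.

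By perfection, a v-structure centered in $R=S'\setminus S$ has both tails in $S$. Edges between $S$ and $R$ point into $R$ in both graphs, so the v-structures agree too.

**The partition.** Fix a layer. For $v\in R$, let $K(v)=\mathrm{Pa}_{H^*}[v]$, which is a clique of $L$. If it is not maximal, let the *successor* $v^+$ be the earliest vertex outside $K(v)$ that is adjacent to all of $K(v)$.

Then $v^+$ is later than $v$, so $K(v)\subseteq\mathrm{Pa}_{H^*}(v^+)$. Equality holds, since any other member of the clique $\mathrm{Pa}_{H^*}(v^+)$ would have been an earlier choice. In particular, $v$ is the last parent of $v^+$, so distinct vertices have distinct successors.

Thus $R$ is partitioned into maximal chains of successors. For such a chain $B=\{v_1,\dots,v_m\}$, put $Q=\mathrm{Pa}_{H^*}(v_1)$. Then
$$\mathrm{Pa}_{H^*}(v_i)=Q\cup\{v_1,\dots,v_{i-1}\},\tag{2}$$
and $K=Q\cup B$ is a maximal clique. List the chains of all layers in the order of their first vertices. Each $Q$ lies in earlier chains, so the initial unions of this list are prefix vertex sets.

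**Chains are candidates.** If $Q\subseteq S$, then $Q=K\cap S$. Otherwise, the last vertex $u$ of $Q$ lies in another chain $B'$ of the layer, with maximal clique $K'=Q'\cup B'\supseteq K(u)\supseteq Q$. The set $Q'$ precedes $u$, and $u$ precedes $B$. So $K'$ avoids $B$, and $Q=K\cap K'$.

**Chains are blocks.** In $G$, all parents of $B$ lie in $Q\cup B$, and $Q$ contains no descendant of $B$. Step 4 found no revealing set for $(B,Q)$. We apply the local Markov property three times.

- No singleton is revealing, so every source of $G[B]$ has parent set $Q$. Hence $Q=Q_B$.
- No pair is revealing, so $G[B]$ has only one source.
- The set $B$ itself is not revealing, so $\mathrm{Pa}_G[v_m]=Q\cup B$.

No intervention cuts $B\subseteq R$, so $B$ is a block. By (2), $H^*$ fills it. By step 4, no ordering in $\Pi$ exposes it. ∎

The algorithm need not know which candidates are the true blocks.

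## 5 Learning Envelopes

For Theorem 3.6, the output must also agree with every test that our algorithm has performed. We arrange this by locating each disagreement inside a single block. The same lemma drives the lower bounds.

**Definition 5.1** (Trace). Consider a test $(X,Y,C,I)$ to which a DAG $H$ answers "dependent". Let $(x,y)\in X\times Y$ be the first pair, in a fixed order, that is d-connected given $C$ in $H^I$. Put $Z=C\cup\{x,y\}$. The *trace* of the test on $(B,Q)$, computed in $H$, is
$$(B\cap Z)\ \cup\ \{v\in B:\ v\not\perp z\mid Q\cup B\text{ in }H^I\text{ for some }z\in Z\setminus(Q\cup B)\}.$$
If $H$ answers "independent", the trace is empty.

The trace depends on $H$ only through $[H]$, and computing it requires no data.

**Lemma 5.2.** *Let $H$ be equivalent to a filling of a block partition of $G$. If $G$ and $H$ disagree on a test, then for some block $B$ of the partition, the trace of that test on $(B,Q_B)$ is revealing in $G$.*

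*Proof.* Some filling $H^*$ contains $G$. So $H$ answers "dependent", while $x\perp y\mid C$ in $G^I$ for the pair in Definition 5.1.

We may assume that $I=\varnothing$. Indeed, pass to $G^I$ and $(H^*)^I$, and break the blocks inside $I$ into singletons. These have no parents and hence no revealing sets. The other blocks keep their revealing sets, by Lemma 2.3(d).

Write $Q_i=Q_{B_i}$ and $K_i=Q_i\cup B_i$, and let $T_i$ be the trace on $(B_i,Q_i)$.

**Describing the traces.** In this step all relations refer to $H^*$. We claim that $v\in B_i\setminus Z$ lies in $T_i$ exactly when it has a child in $\mathrm{Anc}[Z]\setminus B_i$.

Such a child gives a directed path from $v$ to $Z$. By Lemma 2.3(a) this path avoids $K_i$ after $v$, so $v\in T_i$. Conversely, take a path from $v$ to some $z\in Z\setminus K_i$ in $M(\mathrm{Anc}[K_i\cup\{z\}])$ with interior outside $K_i$. Its first edge leaves $K_i$, so it comes from the family of a child $c\notin B_i$ of $v$. By Lemma 2.3(a), $c\notin\mathrm{Anc}[K_i]$, and hence $c\in\mathrm{Anc}[z]$. This proves the claim.

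It follows that $B_j$ meets $\mathrm{Anc}[Z]$ exactly when $T_j\neq\varnothing$. Therefore
$$T_i=B_i\cap\Big(Z\cup\bigcup_{j>i,\ T_j\ne\varnothing}Q_j\Big).\tag{3}$$

**A connecting path.** Let $W=\bigcup_iT_i\supseteq Z$. Refill each $B_i$ in an order that starts with $T_i$, which gives a DAG equivalent to $H$. By (3), $W$ is a prefix vertex set of this DAG. Its moral graph is the union of the cliques $Q_i\cup T_i$ with $T_i\ne\varnothing$. This union therefore contains a path from $x$ to $y$ that avoids $C$.

**Moving the path to $G$.** Each vertex of $Q_j$ is an ancestor in $G$ of all of $B_j$. So (3) and downward induction on $i$ give $W\subseteq\mathrm{Anc}_G[Z]$.

Suppose that no $T_i$ is revealing, and consider an edge of the path that lies in $Q_i\cup T_i$. If both ends are in $Q_i$, they are parents of $r_{B_i}\in\mathrm{Anc}_G[Z]$. Otherwise, Lemma 2.3(d) joins them in $M_{B_i}(T_i)$ through $B_i\setminus T_i$, which is disjoint from $C$. Hence $x$ and $y$ are joined in the moral graph of $\mathrm{Anc}_G[Z]$ by a walk that avoids $C$. This contradicts $x\perp y\mid C$. ∎

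> **Algorithm 2: Learning an Envelope**
>
> **Input:** A nonempty list $\Pi$ of orderings of $V$.
>
> 1. Start with the single layer $V$.
> 2. Run Algorithm 1 on each layer. If a layer is split, repeat this step.
> 3. Construct $H$ by (1).
> 4. If $H$ agrees with all tests performed so far, return $H$.
> 5. Choose one test on which it disagrees. For each candidate of each layer, test whether the trace is revealing. Use a revealing trace to split a layer, and go to step 2.

All ties are broken by a fixed rule, so the algorithm is deterministic given $\Pi$.

**Proposition 5.3.** *Algorithm 2 performs $O(n^6|\Pi|)$ tests. Its output agrees with all of them and satisfies the conclusion of Theorem 4.4.*

*Proof.* By Theorem 4.4 and Lemma 5.2, step 5 always finds a revealing trace. There are at most $n-1$ splits. Each pass through step 2 takes $O(n^5|\Pi|)$ tests, and each pass through step 5 takes $O(n^4)$. ∎

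*Proof of Theorem 3.4.* It suffices to choose $\Pi$ so that every block with $\varepsilon(B)>1/q$ is exposed. There are at most $n^2$ blocks, so $\lceil q\ln(n^2/\delta)\rceil$ independent uniform orderings succeed with probability at least $1-\delta$.

For the deterministic algorithm we use a theorem of Linial et al. (1997). In time polynomial in $mn/\eta$, one can construct a subset of $[m]^n$ that meets every product set $A_1\times\dots\times A_n\subseteq[m]^n$ of size at least $\eta m^n$.

Put $w_0=(2n^5q)^{900}$ and $\eta=1/(2n^3w_0)$. Construct such a set for each $2\le m\le n$. Turn each of its points into an ordering by sorting $V$ by coordinates. This gives a list $\Pi$ of size $(nq)^{O(1)}$.

Let $\varepsilon(B)>1/q$. Theorem 3.9 gives $w(B)\le w_0$. By Lemma B.1, there are disjoint sets $C',O$ of sizes $a\ge1$ and $b$, with $\binom{a+b}a\le n^2w_0$, such that every ordering with $C'$ before $O$ exposes $B$. If $b=0$, we are done.

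Otherwise put $m=a+b$. Consider the product set in which the coordinates in $C'$ are at most $a$ and those in $O$ exceed $a$. Its density is
$$(a/m)^a(b/m)^b\ \ge\ \frac1{(m+1)\binom ma}\ \ge\ \eta,$$
because $a$ is a mode of the binomial distribution with parameters $m$ and $a/m$. So some ordering in $\Pi$ exposes $B$. ∎

## 6 Interventions

It remains to justify step 1 of Algorithm 1.

**Lemma 6.1.** *If $I\in\mathcal I$ cuts a layer $R=S'\setminus S$, then $O(n^2)$ tests split it.*

*Proof.* For $u\in R\setminus I$, let $X(u)$ be the set of $v\in I\cap R$ that are marginally dependent on $u$ in $G^I$. The vertices of $I$ are sources of $G^I$. So $X(u)$ consists of the ancestors of $u$ in $G^I$ that lie in $I\cap R$.

Choose an inclusion-minimal set $X$ among the $X(u)$, and put $Y=\{u\in R\setminus I:X(u)=X\}$. Let $u\in Y$. A parent of $u$ in $I\cap R$ lies in $X$. A parent $u'\in R\setminus I$ has $X(u')\subseteq X$, and hence lies in $Y$. Therefore
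$$\mathrm{Pa}(Y)\subseteq S\cup X\cup Y.\tag{4}$$
If $X=\varnothing$, then $S\cup Y$ splits the layer.

Suppose that $X\neq\varnothing$. Every vertex of $X$ is an ancestor of all of $Y$, so $S\cup X$ avoids $\mathrm{Des}[Y]$. We claim that $v\in R\setminus(X\cup Y)$ lies in $\mathrm{Des}[Y]$ exactly when $v\not\perp Y\mid S\cup X$ in $G$.

A directed path from $Y$ to $v$ avoids $S\cup X$, which proves one direction. For the other, let $v\notin\mathrm{Des}[Y]$. By (4), the only descendants of $Y$ in $\mathrm{Anc}[S\cup X\cup Y\cup\{v\}]$ are vertices of $Y$. In the moral graph of this set, all neighbors of $Y$ thus lie in $S\cup X\cup Y$. So $v\perp Y\mid S\cup X$.

We can therefore compute the prefix vertex set $S'\setminus\mathrm{Des}[Y]$. It contains $S\cup X$ and avoids $Y$, so it splits the layer. ∎

## 7 Optimality

Let $G^\sigma$ be the result of shuffling a block $B$ by $\sigma$. By Lemma 2.3(d), a set $T\subseteq B$ is revealing in $G^\sigma$ exactly when $\sigma^{-1}(T)$ is revealing in $G$. In particular, shuffling preserves visibility. For uniform $\sigma$, the set $\sigma^{-1}(T)$ is distributed as the first $|T|$ vertices of a random ordering. Hence, for every fixed $T$,
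$$\Pr_\sigma[\,T\text{ is revealing in }G^\sigma\,]\le\varepsilon(B).\tag{5}$$

*Proof of Theorem 3.5.* Fix the coins of the algorithm and list the at most $t$ tests that it performs on $H$. If its run on $G'$ differs, then $G'$ and $H$ disagree on a listed test.

The partition is also a block partition of $G'$, and $H$ is a filling of it. By Lemma 5.2, one of at most $nt$ traces is revealing in $G'$. These traces do not depend on the shuffles, so (5) bounds the probability by $nt\varepsilon$.

For the converse, examine a block of visibility $\varepsilon$ in $\lceil1/\varepsilon\rceil$ random orders, using at most $n^3$ tests for each. In $G'$ this finds a revealing set with probability at least $1-1/e$. In $H$ it never does. ∎

Theorem 3.6 needs a further argument, because the partition now depends on $G$ and on the run of our algorithm.

*Proof of Theorem 3.6.* Run Algorithm 2 with $\Pi$ chosen as in Theorem 3.4, for $q=2n^2t/\delta$ and failure probability $\delta/2$. Except with that probability, all blocks of the partition in Theorem 4.4 are $q$-opaque.

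Fix $\Pi$ and the coins of $\mathcal A$. Call $G$ *bad* if these blocks are $q$-opaque, but our output disagrees with $G$ on a test of $\mathcal A$. It suffices to show that $\mu(\text{bad})\le n^2t/q$.

For a DAG $D$, let $H(D)$ be our output on $D$. Let $\mathcal T(D)$ be the list of at most $t$ tests that $\mathcal A$ performs if it is started after our run on $D$ and receives its answers from $H(D)$. Both objects depend on $D$ only through the answers to *our* tests.

For a block $B$ of $G$, let $G_B$ be the result of filling $B$ alone, which is well defined up to equivalence. For $B\subseteq V$, let $E_B$ be the event that

- $B$ is a $q$-opaque block of $G$, and
- some test in $\mathcal T(G_B)$ has a trace on $(B,Q_B)$, computed in $H(G_B)$, that is revealing in $G$.

**Every bad $G$ lies in some $E_B$.** The first test of $\mathcal A$ on which $G$ and $H(G)$ disagree belongs to $\mathcal T(G)$. By Lemma 5.2, its trace on some block $B$ of the partition is revealing.

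Fill $B$ as in $H^*$, so that $G\subseteq G_B\subseteq H^*$. By Proposition 5.3, $G$ and $H^*$ agree on all our tests. Adding edges never creates a d-separation, so $G_B$ agrees with them too. Our runs on $G$ and $G_B$ are therefore identical. Thus $H(G_B)=H(G)$ and $\mathcal T(G_B)=\mathcal T(G)$, so $E_B$ holds.

**Each $E_B$ is unlikely.** The permutations of $B$ act by shuffling on the DAGs in which $B$ is a $q$-opaque block, and this action preserves $\mu$. It changes neither $Q_B$ nor $[G_B]$. Hence it does not change the at most $t$ traces in the definition of $E_B$. Averaging over the action and applying (5) gives
$$\mu(E_B)\le\frac tq\,\mu(B\text{ is a block of }G).$$

Now sum over all $B\subseteq V$. By Lemma 2.3(b), the expected number of blocks is at most $n^2$. So $\mu(\text{bad})\le n^2t/q=\delta/2$. ∎

## 8 Discussion

One algorithm extracts, with polynomial overhead, all the information that a budget of CI tests can provide under any shuffle-invariant prior. What remains hidden is confined to blocks without cheap cuts. An adjacency in the envelope need not be a true edge, but every false one comes from filling such a block.

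Our results assume exact answers to tests with conditioning sets of any size, and they do not address sample complexity. We have not optimized the polynomials. In particular, the exponent in Theorem 3.9 makes the deterministic algorithm purely theoretical, although the randomized algorithm does not depend on it. The best exponent is open, as is the existence of a universal representation when there are latent confounders.

## A Useful Lemmas

### A.1 Proof of Lemma 2.3

**(a)** We have $B\subseteq\mathrm{Des}[r_B]$ and $Q_B=\mathrm{Pa}(r_B)$, so acyclicity gives $\mathrm{Des}[B]\cap Q_B=\varnothing$. A directed path can enter $B$ only from $Q_B$.

**(b)** A block equals $\mathrm{Pa}[v]\setminus\mathrm{Pa}(r_B)$ for some $v$, so it is determined by two vertices.

**(c)** Both operations keep $G[B]$ acyclic and leave $Q_B$ unchanged. A new cycle would therefore contain a path of unchanged edges from $B$ to $Q_B$, contrary to (a). The conditions of Definition 2.2 clearly persist for $B$. They persist for a disjoint block because they involve only the edges with head in that block.

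Now compare two fillings after an intervention $I\in\mathcal I$. If $B\subseteq I$, the two graphs coincide. If $B\cap I=\varnothing$, they have the same skeleton and the same parent sets outside $B$. A v-structure centered in $B$ has both tails in $Q_B$, so they also have the same v-structures.

**(d)** Every path of $M_B(T)$ is a path of $M(\mathrm{Anc}[Q_B\cup T])$. Conversely, by (a), the only descendants of $B$ in $\mathrm{Anc}[Q_B\cup T]$ are the vertices of $B\cap\mathrm{Anc}[T]$. So every moral edge at a vertex of $B$ belongs to $M_B(T)$. A path from $y$ whose interior avoids $Q_B\cup T$ thus stays in $M_B(T)$. Proposition 2.1 gives the equivalence. Finally, (a) shows that $B\cap\mathrm{Anc}[T]$ is determined by $G[B]$. ∎

### A.2 Proof of Lemma 3.3

**(a)** Fill each block in a topological order of $G$. The result contains $G$. The graphical properties listed pass to subgraphs. So do adjustment sets and identification formulas, since a causal model on $G$ is also a causal model on any DAG containing $G$.

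**(b)** Choose a filling in which $u$ is last in its block. A directed path from $u$ to $v$ leaves that block at its first step. Whenever the path enters a block $B$, it does so from a vertex of $Q_B$, which is an ancestor in $G$ of all of $B$. Induction along the path gives $u\in\mathrm{Anc}_G(v)$.

**(c)** Let $B$ be a block that is not already filled, and order it topologically. Let $y$ be its last vertex whose parents omit some vertex of $Q_B$ or some predecessor in $B$. Let $O$ be the set of vertices of $B$ after $y$. By the local Markov property, $B\setminus O$ is revealing. So $\varepsilon(B)\ge1/\binom{|B|}{|O|}$.

The set $O$ is a filled block, so it is an undirected clique by Lemma 2.3(c). Hence $|O|\le s$. Also $|B|\le d+1$ by Definition 2.2. Thus $\varepsilon(B)\ge1/\min\{n^s,2^{d+1}\}>1/q$, and every $q$-opaque block is already filled. ∎

In (c), the pair $(\mathrm{Pa}(y)\cap B,\,O)$ is a cut. In the example at the end of Section 3.1, $y$ is a middle vertex and $O$ is a clique of middle and bottom vertices. Both sets therefore have size $O(\log n)$, and the cut has polynomial cost.

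## B Missing Proofs of the Graphical Criterion

Fix a block $B$, and write $Q=Q_B$ and $w=w(B)$. By Lemma 2.3(d), a statement $x\perp y\mid Q\cup T$ as in Definition 3.1 gives the cut $(T\setminus\{x,y\},\,B\setminus T)$. So $w=\infty$ implies $\varepsilon(B)=0$, and we may assume that $w$ is finite.

### B.1 Cheap Cuts Are Visible

**Lemma B.1.** *There are disjoint sets $C'\neq\varnothing$ and $O$ in $B$, with $\binom{|C'|+|O|}{|O|}\le n^2w$, such that every ordering that places all of $C'$ before all of $O$ exposes $B$.*

*Proof.* Take a cut $(C,O)$ of cost $w$, with its pair $x,y$. Replace $O$ by its subset $B\setminus\mathrm{Anc}[B\setminus O]$, which leaves $M_B(B\setminus O)$ unchanged. The vertices of $O$ are now isolated in this graph, so we can remove them from $C$.

Let $C'=C\cup(\{x,y\}\cap B)$. Adding at most two vertices multiplies the binomial coefficient by at most $n^2$. By Lemma 2.3(d), every $T$ with $C'\subseteq T\subseteq B\setminus O$ is revealing. An ordering with $C'$ before $O$ has such an initial segment. ∎

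A random ordering places $C'$ before $O$ with probability $1/\binom{|C'|+|O|}{|O|}$. This proves the lower bound of Theorem 3.9.

### B.2 Random Conditioning Sets

Fix distinct $y\in B$ and $x\in Q\cup B$, and put $B^\circ=B\setminus\{x,y\}$.

**Lemma B.2.** *Let $T\subseteq B^\circ$ contain each vertex independently with probability $\rho\in(0,1)$. Then $\Pr[x\perp y\mid Q\cup T]\le2n\,w^{-1/900}$.*

*Proof of the upper bound in Theorem 3.9.* The bound is trivial for $w=1$, so let $w>1$. Suppose that an ordering exposes $B$. Then for some pair $x,y$ and some $0\le j\le m=|B^\circ|$, we have $x\perp y\mid Q\cup T_j$, where $T_j$ consists of the first $j$ vertices of $B^\circ$.

The cases $j=0$ and $j=m$ would give a cut of cost $1$, so they do not occur. For the other $j$, take $\rho=j/m$. The set $T$ of Lemma B.2 has size $j$ with probability at least $1/(m+1)\ge1/n$. Given this, it is distributed as $T_j$. So each of the at most $n^3$ triples $(x,y,j)$ contributes at most $2n^2w^{-1/900}$. ∎

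The rest of the appendix proves Lemma B.2. We work in the DAG $D=G[B\cup\{x\}]$. For $A\subseteq B^\circ$, let $U(A)=\mathrm{Anc}_D[A\cup\{x,y\}]$, and let $M[A]$ be the moral graph of $U(A)$ in $D$.

For $W\subseteq B^\circ$, say that $(A,W)$ *connects* if $M[A]$ has a path from $x$ to $y$ with interior in $W$. By Lemma 2.3(d), $x\not\perp y\mid Q\cup T$ exactly when $(T,B^\circ\setminus T)$ connects.

The definition of $w$ enters only through the following property.

> **(R)** If $C,O\subseteq B^\circ$ and $\binom{|C|+|O|}{|C|}<w$, then $M[B^\circ\setminus O]-C$ is connected.

To verify it, let $O'=B\setminus U(B^\circ\setminus O)$, which is a subset of $O$. The pair $(C,O')$ is too cheap to be a cut. So any two vertices of $U(B^\circ\setminus O)\setminus C$ are joined in $M_B(B\setminus O')$ by a path with interior in $B\setminus C$. This path lies in $M[B^\circ\setminus O]-C$.

### B.3 Decoupling the Two Effects of Conditioning

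Conditioning on a vertex blocks some paths and opens others, so d-separation is not monotone in $T$. However, the two effects can be made independent without changing the probability.

**Lemma B.3.** *Let $A,W\subseteq B^\circ$ be independent random sets that contain each vertex independently with probabilities $\rho$ and $1-\rho$, respectively. Then $(A,W)$ and $(T,B^\circ\setminus T)$ connect with the same probability.*

*Proof.* The sets $U(A)$ and $U(T)$ have the same distribution. Fix a possible value $U$, and let $\Sigma$ be the set of sinks of $D[U]$ other than $x,y$.

A sink is simplicial in the moral graph, so it is not interior to a shortest connecting path. Given $U$, connection therefore depends only on which vertices of $(U\cap B^\circ)\setminus\Sigma$ a path may use.

The event $U(T)=U$ says exactly that $\Sigma\subseteq T\subseteq U$. Given this event, the vertices of $(U\cap B^\circ)\setminus\Sigma$ lie outside $T$ independently with probability $1-\rho$. Given $U(A)=U$, they lie in $W$ with the same distribution. ∎

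We generate $(A,W)$ in continuous time. Each $v\in B^\circ$ has two *switches*: "$v$ active" puts $v$ in $A$, and "$v$ open" puts $v$ in $W$. Each switch $e$ turns on at an independent exponential time with rate $\lambda_e$, chosen to give the distribution of Lemma B.3 at time $1$. The vertices $x,y$ count as active and open from the start.

Let $p=\min\{\rho,1-\rho\}$. One kind of switch is *fast*, with rate $\ln(1/p)$. The other is *slow*, with rate $\ln(1/(1-p))\ge p$. If $p=1/2$, assign the two names arbitrarily. Within time $1/4$, a fast switch turns on with probability at least $1-2^{-1/4}>1/7$, and a slow switch with probability at least $p/4$.

If $\xi$ denotes the set of switches that are on at time $\tau$, then every function $g$ satisfies the Margulis–Russo identity
$$\frac{d}{d\tau}\,\mathbb E\,g(\xi)=\sum_e\lambda_e\,\mathbb E\big[g(\xi\cup\{e\})-g(\xi)\big].\tag{6}$$

### B.4 Pivotal Switches

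Let $E$ be a set of switches. A *term* is a subset of $E$ with at most three switches, at most two of each kind. A family of terms is *robust* if $\binom{i+j}{i}\ge w$ whenever a set of $i$ slow and $j$ fast switches of $E$ meets every term.

**Lemma B.4.** *Start all switches of $E$ off, and let $\xi$ be the set that is on after time $\tau\ge1/4$. Fix a robust family of terms. Let $\mathcal C$ be the intersection of an increasing event with the event that $\xi$ contains no term. Call $e$ pivotal if $\xi\cup\{e\}$ contains a term. Then*
$$\sum_{e\in E}\lambda_e\Pr[\mathcal C\text{ and }e\text{ is pivotal}]\ \ge\ \frac{\ln w}{112}\,\Pr[\mathcal C].$$

*Proof.* Assume that $\Pr[\mathcal C]>0$, so that no term is empty. Put $\pi_e=\Pr[e\text{ is pivotal}\mid\mathcal C]$.

List the switches of a term as $e_1,\dots,e_r$, with the fast ones first, and put $F_k=\{e_1,\dots,e_{k-1}\}$. For $\xi\in\mathcal C$, take the least $k$ such that $\xi\cup\{e_1,\dots,e_k\}$ contains some term. Then $\xi\cup F_k$ lies in $\mathcal C$, and $e_k$ is pivotal for it.

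By independence, $\Pr[\xi\cup F\in\mathcal E]\le\Pr[\mathcal E]/\Pr[F\subseteq\xi]$ for every event $\mathcal E$ and fixed set $F$. A union bound over $k$ therefore gives
$$1\le\sum_{k=1}^r\frac{\pi_{e_k}}{\Pr[F_k\subseteq\xi]} .$$
So $\pi_{e_k}\ge\frac13\Pr[F_k\subseteq\xi]$ for some $k$.

- If $e_k$ is fast, then $F_k$ consists of at most one fast switch. So $\pi_{e_k}\ge1/21$.
- If $e_k$ is slow, then $F_k$ has at most two switches, at most one of them slow. So $\pi_{e_k}\ge\frac13\min\{1/49,\,p/28\}=p/84$.

Let $j$ be the number of fast switches with $\pi_e\ge1/21$, and let $i$ be the number of slow switches with $\pi_e\ge p/84$. These switches meet every term, so $\binom{i+j}i\ge w$.

The binomial theorem gives $\binom{i+j}{i}(p^2)^j(1-p^2)^i\le1$. Since $p^2\le1/4$, we obtain
$$\ln w\ \le\ 2j\ln\frac1p+\frac43\,ip^2\ \le\ 112\Big(\frac{j\ln(1/p)}{21}+\frac{ip^2}{84}\Big)\ \le\ 112\sum_e\lambda_e\pi_e .\qquad∎$$

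### B.5 Proof of Lemma B.2

A *link* is a triple $(u,v,z)$ with $u\neq v$, such that $u,v\in\mathrm{Pa}_D[c]$ and $z\in\mathrm{Des}_D[c]$ for some $c$. Thus $uv$ is an edge of $M[A]$ exactly when $z$ is active for some link $(u,v,z)$.

**First half: anchoring.** Call $v\in B^\circ$ *anchored* if at time $1/2$ it has an open neighbor in $M[A\cup\{v\}]$. For each link $(u,v,z)$, form the term $\{u\text{ open},\,z\text{ active}\}$, leaving out the entries that refer to $x$, $y$ or $v$. Then $v$ is anchored exactly when all switches of some term are on at time $1/2$.

This family is robust. Consider the "open" switches of a set $C$ and the "active" switches of a set $O$, where $\binom{|C|+|O|}{|C|}<w$. We may assume $v\notin C\cup O$, since no term mentions $v$. By (R), the graph $M[B^\circ\setminus O]-C$ is connected. It contains both $v$ and $x$, so it has an edge at $v$. That edge gives a term missed by the chosen switches.

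Let $f(\tau)$ be the probability that no term is on at time $\tau$. By (6) and Lemma B.4, $f'\le-\frac{\ln w}{112}f$ on $[1/4,1/2]$. So all vertices of $B^\circ$ are anchored, except with probability at most $n\,w^{-1/448}$.

**Hubs.** Condition on a state at time $1/2$ in which all vertices of $B^\circ$ are anchored, and let $A_0$ be the value of $A$ at that time. The *hubs* are the vertices of $U(A_0)$ that are then open. They include $x$ and $y$. In topological order, assign a hub $h(v)$ to every vertex $v$ of $D$.

- If $v$ is a hub, put $h(v)=v$.
- If $v\in U(A_0)$ is not a hub, then it has an open neighbor in $M[A_0\cup\{v\}]=M[A_0]$. This neighbor is a hub, and we take it as $h(v)$.
- If $v\notin U(A_0)$, then $v$ has no child in $U(A_0\cup\{v\})$. Its open neighbor is therefore a parent $v'$. Put $h(v)=h(v')$.

By induction, at any later time, each open vertex $v\in U(A)$ is joined to $h(v)$ in $M[A]$ by a path of open vertices.

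Let $\Gamma$ be the graph on the hubs that joins $h(u)$ to $h(v)$ whenever $uv$ is an edge of $M[A]$ with both ends open. If $\Gamma$ is connected at time $1$, then $(A,W)$ connects.

**Second half: merging.** Let $E$ be the set of switches that are off at time $1/2$. By memorylessness, their clocks start afresh. Let $J$ be a nonempty proper subset of the hubs. For each link $(u,v,z)$ with $h(u)\in J$ and $h(v)\notin J$, form the term
$$\{u\text{ open},\ v\text{ open},\ z\text{ active}\}\cap E.$$

This family is robust. Consider switches of $E$ given by sets $C,O$ as before, with $\binom{|C|+|O|}{|C|}<w$. No hub lies in $C$, and $O$ avoids $A_0$. So $M[B^\circ\setminus O]-C$ contains all hubs, and it is connected by (R). It therefore has an edge $uv$ with $h(u)\in J$ and $h(v)\notin J$. That edge gives a missed term.

The set $J$ is a component of $\Gamma$ exactly when $\Gamma[J]$ is connected and no term of its family is on. The first condition is an increasing event, so Lemma B.4 applies at all times in $[3/4,1]$.

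Let $\kappa$ be the number of components of $\Gamma$. If a switch is pivotal for $r$ components, then turning it on merges each of them with another component. This lowers $\kappa$ by at least $r/2$. Summing Lemma B.4 over $J$ and using (6), we obtain on $[3/4,1]$
$$-\frac d{d\tau}\,\mathbb E[\kappa-1]\ \ge\ \frac{\ln w}{224}\sum_J\Pr[J\text{ is a component}]\ \ge\ \frac{\ln w}{224}\,\mathbb E[\kappa-1].$$
Hence, at time $1$, $\Pr[\kappa>1]\le\mathbb E[\kappa-1]\le n\,w^{-1/896}$.

Altogether, $(A,W)$ fails to connect with probability at most $n\,w^{-1/448}+n\,w^{-1/896}\le2n\,w^{-1/900}$. Lemma B.3 completes the proof. ∎
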